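\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\newcommand\dif{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\ii{\mathrm{i}}
\newcommand\cL{\mathcal{L}}
\newcommand\cT{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Second-hand Decision-changing Imitation:\\ A Cube-Root Law for Crossings of the Rational Decision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the decision-changing imitation model of Wang and Zhao, a retail investor copies the rate at which a leading expert changes his/her holding. The resulting decision crosses the investor's own Merton decision at most once. We ask how many crossings occur when the expert's trades are copied second-hand through a network. We consider deterministic decisions, with both endpoints fixed at their Merton values or both free. The retail investors share a risk aversion coefficient that differs from the expert's, and their wealth and imitation coefficients are bounded above. We prove that, in every network, an investor at distance $d$ from the expert has at least $cd^{1/3}-2$ crossings, where $c>0$ does not depend on the network. The exponent is optimal: for a one-way chain with parameters in a compact range, we find the number of crossings up to a bounded error, and it grows like $d^{1/3}$. At the end of a two-way chain, it is at least of order $d^{1/2}$. In the one-way chain, the swings away from the endpoints are small, but the largest deviation decays only polynomially in $d$. If investors imitate holdings instead of trades, there is no crossing at any distance.
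\end{abstract}

\section{Introduction}
Many investors learn of an expert's trades only indirectly. A few people watch the expert, others watch those people, and each of them weighs the observed trades against his/her own interests. It is natural to ask what the expert's influence looks like after several such steps.

The benchmark for an isolated investor is the solution of the Merton problem \cite{merton}, called the \textit{rational decision}. The work in \cite{herd} added a penalty on the distance between the holdings of a follower and an expert, and showed that the follower always stays between the two rational decisions. The work in \cite{mutual} extended this \textit{herd behavior} model to networks. In \cite{source}, Wang and Zhao penalized the distance between the time derivatives of the holdings instead, which they call \textit{decision-changing imitation}. They found an effect that herding does not have. With free initial and terminal holdings, the follower crosses his/her rational decision once, and thus over-invests in one part of the period and under-invests in the other. They proved this in the limit of infinitely strong imitation and observed it numerically otherwise.

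However, the model in \cite{source} has a single follower, who sees the expert directly. We know of no study of what becomes of the single crossing under second-hand imitation. In this work, we show that the crossings multiply, although all rational decisions are monotone and proportional to each other. We take decisions to be deterministic and give the retail investors a common risk aversion coefficient, different from the expert's. If wealth and imitation coefficients are bounded above, distance $d$ from the expert forces at least order $d^{1/3}$ crossings in every network. For a one-way chain with parameters in a compact range, we obtain a matching asymptotic formula with an explicit constant and a bounded error.

The lower bound is related to the Sturm--Hurwitz theorem, by which a function without low frequencies changes sign often. In our problem the low frequencies are small but present, so a quantitative version is needed. For trigonometric series, such versions follow from the coefficient bounds of Goodman and Robertson \cite{goodman}; see also \cite[Theorem 4.1]{kozlovski}. Our eigenfunctions are Bessel functions, to which those bounds do not apply. The work in \cite{steinerberger} covers general Sturm--Liouville problems, but its loss is superexponential in $\|\dot f\|/\|f\|$ already for sine series. The recent sharp inequalities on the circle in \cite{jiang} detect oscillations that carry substantial mass, which most of ours do not. We therefore prove a Goodman--Robertson type inequality for the operator of the investment problem, with a loss that is only exponential in the number of sign changes.

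Section \ref{sec:model} sets up the network problem, and Section \ref{sec:solution} solves it. Section \ref{sec:analysis} contains the results on crossings. Section \ref{sec:numbers} evaluates them at the market parameters of \cite{source}, and Section \ref{sec:conclusion} concludes. The proofs follow in the supplementary material at the end of the paper.

\section{Problem Formulation}\label{sec:model}
We use the market of \cite{source}. The investment period is $\cT:=[0,T]$, the interest rate is $r>0$, and the risky asset has excess return rate $v>0$ and volatility $\sigma>0$. There is one leading expert $A_0$, and there are $n$ retail investors $A_1,\dots,A_n$. If $A_i$ holds the amount $P_i(t)$ of the risky asset, his/her wealth satisfies
\begin{equation}
\dif X_i(t)=[rX_i(t)+vP_i(t)]\dif t+\sigma P_i(t)\dif W(t),\qquad X_i(0)=x_i,\label{eq:sde}
\end{equation}
where $W$ is a standard Brownian motion. Throughout, decisions are deterministic functions in $\mathcal C^1(\cT)$, as are the solutions in \cite{source}.

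\subsection{The Leading Expert and the Rational Decisions}
The retail investors have the utility $\phi(x)=-\e^{-\alpha x}/\alpha$ with $\alpha>0$. The expert has the same form of utility with a coefficient $\alpha_0>0$, $\alpha_0\neq\alpha$. The two rational decisions are \cite{merton}
\begin{equation*}
\bar P(t)=\frac{v}{\alpha\sigma^2}\e^{r(t-T)}\quad\text{and}\quad \bar P_0(t)=\frac{v}{\alpha_0\sigma^2}\e^{r(t-T)}.
\end{equation*}
The expert imitates nobody and uses $P_0=\bar P_0$.

\subsection{Optimal Investment Problem for the Retail Investors}
Investor $A_i$ gives the weight $a_{ij}\geqslant0$ to $A_j$, where $a_{ii}=0$ and $\sum_{j=0}^na_{ij}=1$. We draw an edge $i\to j$ when $a_{ij}>0$. The \textit{distance} $d_i$ is the length of a shortest path from $i$ to $0$, and we assume that every $d_i$ is finite. With the integral disparity $D(\dot P_i,\dot P_j):=\frac12\int_0^T(\dot P_i-\dot P_j)^2\dif t$ of \cite{source} and an imitation coefficient $\theta_i>0$, investor $A_i$ solves
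\begin{equation*}
\textbf{Problem 1.}\quad\sup_{P_i}\ \mathbb E\phi(X_i(T))-\theta_i\sum_{j=0}^na_{ij}D(\dot P_i,\dot P_j)\quad\text{s.t. \eqref{eq:sde}}.
\end{equation*}
We treat the two boundary cases analyzed in \cite{source}:
\begin{itemize}
\item Case 1: every retail investor fixes $P_i(0)=\bar P(0)$ and $P_i(T)=\bar P(T)$;
\item Case 2: all initial and terminal holdings are free.
\end{itemize}
An \textit{equilibrium} is a profile $(P_1^*,\dots,P_n^*)$ in which each decision solves Problem 1 given the others. For $n=1$, this is the problem of \cite{source}. Our results hold in both cases unless stated otherwise.

\subsection{The Crossing Number}
Define the deviations
\begin{equation*}
u_i:=P_i^*-\bar P\quad(i\geqslant1),\qquad u_0:=\bar P_0-\bar P=\beta\e^{r(t-T)},\qquad\beta:=\frac{v(\alpha_0^{-1}-\alpha^{-1})}{\sigma^2}\ne0.
\end{equation*}
Since the retail investors have the same rational decision, every deviation is due to the expert. The \textit{crossing number} $Z_i$ is the number of sign changes of $u_i$ in $(0,T)$. It counts the switches of $A_i$ between over-investment and under-investment.

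Wealth and imitation strength enter through the \textit{self-reliance coefficients}
\begin{equation}
\bar\kappa_i:=\frac{\alpha\sigma^2}{\theta_i}\exp\left\{-\alpha x_i\e^{rT}-\frac{v^2T}{2\sigma^2}\right\},\qquad\kappa_-:=\inf_i\bar\kappa_i.\label{eq:barkappa}
\end{equation}
Upper bounds on $\theta_i$ and $x_i$ give a positive lower bound on $\kappa_-$.

\section{Solution to the Optimal Investment Problem}\label{sec:solution}
Let
\begin{equation*}
w(t):=\e^{2r(T-t)},\qquad\langle f,g\rangle:=\int_0^Tfgw\,\dif t,\qquad\cL f:=-\frac{\ddot f}{w},\qquad\ell:=\frac{\e^{rT}-1}{r},
\end{equation*}
and $\|f\|^2:=\langle f,f\rangle$. Let $L$ be the self-adjoint operator given by $\cL$ with Dirichlet conditions in Case 1 and Neumann conditions in Case 2. Its positive eigenvalues are $\lambda_1<\lambda_2<\cdots$, and in Case 2 it also has $\lambda_0=0$. We denote the orthonormal eigenfunctions by $\psi_k$, and put $c_k:=\lambda_k^{-1}\int_0^T\dot u_0\dot\psi_k\dif t$ for $k\geqslant1$.

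\begin{theorem}\label{th:eq}
There is a unique equilibrium. Its deviations are real-analytic on $\cT$ and satisfy
\begin{equation}
u_i=\sum_{k\geqslant1}M_i(\lambda_k)c_k\psi_k,\qquad\kappa_i:=\bar\kappa_i\e^{\alpha^2\sigma^2\|u_i\|^2/2},\label{eq:series}
\end{equation}
where, for $\lambda>0$,
\begin{equation}
M_i(\lambda):=\sum_{i=i_1\to\cdots\to i_l\to i_{l+1}=0}\ \prod_{j=1}^l\frac{\lambda\,a_{i_ji_{j+1}}}{\lambda+\kappa_{i_j}}\in(0,1).\label{eq:paths}
\end{equation}
The sum runs over all walks from $i$ to $0$, with repeated retail investors allowed.
\end{theorem}

For each $\lambda$, \eqref{eq:paths} is the familiar walk expansion of the Friedkin--Johnsen opinion model \cite{fj}. Each act of imitation multiplies a mode by $\lambda/(\lambda+\kappa_i)$, so it damps slow modes more than fast ones.

For comparison, replace $D$ by the herding penalty $\frac12\int_0^T(P_i-P_j)^2\dif t$, with free endpoints. The first-order conditions become $(1+\kappa_iw)u_i=\sum_ja_{ij}u_j$ at each time. Hence $u_i(t)=M_i(1/w(t))u_0(t)$, with the $\kappa_i$ of that problem, and no investor ever crosses the rational decision.

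\section{Asymptotic Properties of the Crossing Number}\label{sec:analysis}

\subsection{General Networks}
Our main tool says that a function with few sign changes is controlled by its slow modes.

\begin{theorem}\label{th:coef}
There is $C_0\geqslant1$, depending only on $r$ and $T$, with the following property. Let $f\not\equiv0$ be real-analytic on $\cT$ with $m$ sign changes in $(0,T)$, and let $p:=m+2$. Then, for all $k$,
\begin{equation*}
|\langle f,\psi_k\rangle|\leqslant C_0^p\left(1+\frac{\lambda_k}{p^2}\right)^p\Bigg(\sum_{\lambda_j\leqslant C_0p^2}\langle f,\psi_j\rangle^2\Bigg)^{1/2}.
\end{equation*}
\end{theorem}

The right-hand side uses $O(m+1)$ modes, whereas \cite{steinerberger} uses exactly $m+1$. In return, it involves no norm of $\dot f$, and the loss is only exponential in $m$ when $k$ is comparable to $m$. This gives the correct exponent in the next theorem.

\begin{theorem}\label{th:lower}
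There is $c>0$, depending only on $r$ and $T$, such that in every network and for every retail investor,
\begin{equation}
Z_i+2\geqslant c\min\left\{d_i,\ (\kappa_-d_i)^{1/3}\right\}.\label{eq:lower}
\end{equation}
In the two-way chain, where $a_{i,i-1}=a_{i,i+1}=\frac12$ for $1\leqslant i<n$ and $a_{n,n-1}=1$, we also have
\begin{equation}
Z_n+2\geqslant c\min\left\{n,\ \kappa_-^{1/4}n^{1/2}\right\}.\label{eq:twoway}
\end{equation}
\end{theorem}

An investor in a general network receives the expert's trades along walks of many lengths, and one might expect the oscillations from different walks to cancel. Theorem \ref{th:lower} shows that no choice of weights can reduce the count below order $d_i^{1/3}$. By \eqref{eq:twoway}, mutual imitation can raise it well above that order.

\subsection{The One-way Chain}
In the one-way chain, $a_{i,i-1}=1$ for all $i$. Then $u_n$ depends only on the first $n$ investors, so we may regard the chain as infinite.

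\begin{theorem}\label{th:upper}
In the one-way chain, $Z_n\leqslant2n-2$ in Case 1 and $Z_n\leqslant2n$ in Case 2. Moreover, $Z_1=1$ in Case 2.
\end{theorem}

For $n=1$, this confirms the crossing numbers observed numerically in \cite{source} for finite imitation coefficients. It also shows that the term $d_i$ in \eqref{eq:lower} cannot be removed. The next theorem shows that the cube root is optimal. Put $\nu:=2$ in Case 1 and $\nu:=1$ in Case 2.

\begin{theorem}\label{th:chain}
Consider a one-way chain with $0<\inf_j\bar\kappa_j\leqslant\sup_j\bar\kappa_j<\infty$, and let $\bar N_n:=\bar\kappa_1+\dots+\bar\kappa_n$. As $n\to\infty$,
\begin{equation}
Z_n=\frac{3\sqrt3}{2\pi}\left(\frac{\ell^2\bar N_n}{2}\right)^{1/3}+O(1).\label{eq:law}
\end{equation}
Furthermore, $\max_{\cT}|u_n|$ lies between two positive multiples of $n^{-\nu/2}$, and in Case 2,
\begin{equation}
u_n(T)\sim\frac{r\beta}{\sqrt{\pi\bar N_n}}.\label{eq:terminal}
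\end{equation}
On each compact subinterval of $(0,T)$, we have $u_n=O(\exp(-c'n^{1/3}))$ for some $c'>0$.
\end{theorem}

The two boundary cases have different crossing numbers at $n=1$, but they obey the same law \eqref{eq:law}. Its leading term depends neither on the expert's risk aversion nor on the order of the first $n$ investors. The swings in the interior of the period become small, and the expert's influence concentrates near the two endpoints. There it fades only as a power of the distance.

\section{Numerical Illustration}\label{sec:numbers}
The figures in this section are evaluations of Theorem \ref{th:chain}, not simulations. We take $T=50$, $r=0.04$, $v=0.03$, $\sigma=0.17$, $\alpha=0.2$, and $x_i=1$ from \cite{source}, with a common imitation coefficient $\theta$. Then $\ell\approx159.7$ and $\bar\kappa_i\approx6.05\times10^{-4}/\theta$. The leading term of \eqref{eq:law} is about $1.63\,(n/\theta)^{1/3}$, and the right-hand side of \eqref{eq:terminal} is about $0.92\,\beta\,(\theta/n)^{1/2}$. Far along the chain, it takes eight times the distance to double the number of crossings. In Case 2, it takes four times the distance to halve the terminal deviation.

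\section{Conclusion}\label{sec:conclusion}
The single crossing found in \cite{source} is a feature of first-hand imitation. For deterministic decisions, a common retail risk aversion different from the expert's, and self-reliance bounded below, the number of crossings grows at least like the cube root of the distance from the expert in every network. The one-way chain attains this order. We have not determined the best constant in \eqref{eq:lower}, or an upper bound matching \eqref{eq:twoway}. Decisions that react to realized prices, and retail investors with different risk aversions, are not covered.

\section*{Supplementary Material: Proofs}
In Parts A--C, the letters $c$ and $C$ denote positive constants that depend only on $r$ and $T$ and may change from line to line. We use the following consequences of the classical Sturm--Liouville asymptotics \cite[Ch.~V, \S11]{ch}, noting that $\ell=\int_0^T\sqrt w\,\dif t$:
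\begin{equation}
\lambda_k\sim(k\pi/\ell)^2,\qquad\max_\cT|\psi_k|\leqslant C,\qquad\max_\cT|\dot\psi_k|\leqslant C\sqrt{\lambda_k},\label{eq:sl1}
\end{equation}
and, at $t\in\{0,T\}$,
\begin{equation}
|\dot\psi_k(t)|\sim\sqrt{2\lambda_k/\ell}\;w(t)^{1/4}\ \ \text{(Case 1)},\qquad|\psi_k(t)|\to\sqrt{2/\ell}\;w(t)^{-1/4}\ \ \text{(Case 2)}.\label{eq:sl2}
\end{equation}
The functions $\dot\psi_k/\sqrt{\lambda_k}$, $k\geqslant1$, are orthonormal in $L^2(\dif t)$, so
\begin{equation}
\sum_{k\geqslant1}\lambda_kc_k^2\leqslant\int_0^T\dot u_0^2\,\dif t\leqslant C\beta^2.\label{eq:bessel}
\end{equation}

\subsection*{A. Proof of Theorem \ref{th:eq}}
For a deterministic decision, $X_i(T)$ is normal with mean $x_i\e^{rT}+v\int_0^T\sqrt wP_i\dif t$ and variance $\sigma^2\|P_i\|^2$. Writing $P_i=\bar P+u_i$ and completing the square, we see that Problem 1 is to minimize
\begin{equation}
\frac{\bar\kappa_i}{\alpha^2\sigma^2}\e^{\alpha^2\sigma^2\|u_i\|^2/2}+\sum_ja_{ij}D(\dot u_i,\dot u_j).\label{eq:cost}
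\end{equation}
This is strictly convex in $u_i$. Hence a profile is an equilibrium if and only if
\begin{equation}
\kappa_i\langle u_i,g\rangle+\int_0^T\Big(\dot u_i-\sum_ja_{ij}\dot u_j\Big)\dot g\,\dif t=0\label{eq:foc}
\end{equation}
for all $i\geqslant1$ and all $g\in\mathcal C^1(\cT)$, with $g(0)=g(T)=0$ in Case 1.

Taking $g=\psi_k$ shows that $\langle u_i,\psi_0\rangle=0$ in Case 2, and that $\langle u_i,\psi_k\rangle=M_i(\lambda_k)c_k$ for $k\geqslant1$, where
\begin{equation}
M_0=1,\qquad M_i(\lambda)=\frac{\lambda}{\lambda+\kappa_i}\sum_ja_{ij}M_j(\lambda).\label{eq:system}
\end{equation}
This system is a contraction in the maximum norm, and iterating it gives \eqref{eq:paths}.

\textit{Existence.} For a given vector $(\kappa_i)$, define $u_i$ by the series in \eqref{eq:series}. By \eqref{eq:bessel}, it converges in $H^1$, and $\|u_i\|^2\leqslant\sum_kc_k^2$. The map $(\kappa_i)\mapsto(\bar\kappa_i\e^{\alpha^2\sigma^2\|u_i\|^2/2})$ is therefore a continuous self-map of a compact box in $(0,\infty)^n$, and it has a fixed point by Brouwer's theorem. At the fixed point, \eqref{eq:foc} holds for each $\psi_k$, and so for all $g$ by density. Thus, in the weak sense,
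\begin{equation}
\ddot u_i-\sum_ja_{ij}\ddot u_j=\kappa_iwu_i.\label{eq:ode}
\end{equation}
Let $\mathbf A:=(a_{ij})_{i,j\geqslant1}$. Since all $d_i$ are finite, $\mathbf I-\mathbf A$ is invertible. Hence \eqref{eq:ode} is a linear differential system with entire coefficients, and the $u_i$ are analytic. In Case 2, \eqref{eq:foc} also gives $\dot u_i=\sum_ja_{ij}\dot u_j$ at both endpoints, so $\dot u_i=\dot u_0$ there.

\textit{Uniqueness.} Let $\delta_i$ be the differences between two equilibria, with $\delta_0=0$. Choose $i\geqslant1$ maximizing $\int\dot\delta_i^2$, and subtract the two conditions \eqref{eq:foc} with $g=\delta_i$. The integral terms contribute a nonnegative amount by the Cauchy--Schwarz inequality. The other terms contribute a positive amount unless $\delta_i=0$, because the first term of \eqref{eq:cost} is strictly convex. Thus $\delta_i=0$ and the maximum is zero. Every index is then a maximizer, so all $\delta_j$ vanish. \hfill$\square$

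\subsection*{B. Proof of Theorem \ref{th:coef}}
We test $f$ against functions that change sign where $f$ does. The construction combines Newton interpolation in a Chebyshev system \cite{ks} with cutoff functions of Ehrenpreis type \cite[\S1.4]{hormander}.

\textit{Step 1: generalized polynomials.} Let $\mathcal E$ be the space of real entire functions $g$ such that every $\cL^jg$, $j\geqslant0$, satisfies the boundary condition of $L$ at $t=0$. It contains all $\psi_k$. We count zeros with multiplicity. Rolle's theorem and the condition at $0$ give:
\begin{equation}
\text{if $g\in\mathcal E$ has at least $l+1$ zeros in $(0,T)$, then $\cL g$ has at least $l$.}\label{eq:rolle}
\end{equation}
Let $\pi_0(t):=t$ in Case 1 and $\pi_0(t):=1$ in Case 2, and let $\pi_{j+1}(t):=-\int_0^t(t-s)w(s)\pi_j(s)\dif s$. Then $\pi_j\in\mathcal E$, $\cL\pi_0=0$, and $\cL\pi_{j+1}=\pi_j$. Put $\Omega:=4T^2\max_{|t|\leqslant2T}|w(t)|$, where $t$ is complex. By induction,
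\begin{equation}
|\pi_j(t)/\pi_0(t)|\leqslant\frac{\Omega^j}{(2j)!}\left(\frac{|t|}{2T}\right)^{2j}\qquad\text{for }|t|\leqslant2T.\label{eq:pi}
\end{equation}

Call $q=\sum_{j=0}^lb_j\pi_j$ \textit{monic of degree $l$} if $b_l=1$. Since $\cL^lq=\pi_0$ has no zero in $(0,T)$, \eqref{eq:rolle} shows that $q$ has at most $l$ zeros there. By linear algebra, for any $l$ distinct points of $(0,T)$ there is a unique monic $q$ of degree $l$ vanishing at them. These zeros are simple, and there are no others in $(0,T)$.

\begin{lemma}\label{le:monic}
If $q$ is monic of degree $l$ and has $l$ zeros in $(0,T)$, then $\max_{|t|\leqslant2T}|q/\pi_0|\leqslant(16\Omega)^l/(2l)!$.
\end{lemma}
\begin{proof}
We show by induction on $l$ that $|b_j|\leqslant(9\Omega)^{l-j}/(2l-2j)!$ for all $j$. The case $l=0$ is trivial. Let $l\geqslant1$. By \eqref{eq:rolle}, the induction hypothesis applies to $\cL q$, which gives the claim for $j\geqslant1$. The entire function $q/\pi_0$ equals $b_0$ at the origin and has at least $l$ zeros in $|t|<T$. Jensen's formula and \eqref{eq:pi} give
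\begin{equation*}
2^l|b_0|\leqslant\max_{|t|=2T}\left|\frac q{\pi_0}\right|\leqslant|b_0|+\frac{(9\Omega)^l}{(2l)!}\sum_{j=1}^l\binom{2l}{2j}3^{-2j}\leqslant|b_0|+\frac{(9\Omega)^l}{(2l)!}\left[\left(\frac{16}9\right)^l-1\right].
\end{equation*}
As $16/9<2$, the claim follows for $j=0$. Substituting it into the right-hand side proves the lemma.
\end{proof}

\textit{Step 2: interpolation.} Let $t_1,\dots,t_m$ be the sign changes of $f$. For $0\leqslant j\leqslant m$, let $q_j$ be monic of degree $j$ with zeros $t_1,\dots,t_j$. Then $fq_m$ does not change sign.

Fix $k$, and let $t_{m+1}=t$ be any further point of $(0,T)$. Choose $\gamma_0,\dots,\gamma_m$ successively so that $\psi_k-\sum_{l\leqslant j}\gamma_lq_l$ vanishes at $t_1,\dots,t_{j+1}$. Only $\gamma_m$ depends on $t$, and
\begin{equation*}
\psi_k(t)=\sum_{j<m}\gamma_jq_j(t)+\gamma_m(t)q_m(t).
\end{equation*}
Applying \eqref{eq:rolle} $j$ times gives a point $\tau\in(0,T)$ with $\gamma_j\pi_0(\tau)=\lambda_k^j\psi_k(\tau)$, where $0^0:=1$. By \eqref{eq:sl1}, $|\gamma_j|\leqslant C(1+\lambda_k)\lambda_k^j$, uniformly in $t$. Because $fq_m$ has constant sign, every continuous $\chi\geqslant0$ satisfies
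\begin{equation}
|\langle f,\chi\psi_k\rangle|\leqslant C(1+\lambda_k)\sum_{j=0}^m\lambda_k^j\,|\langle f,\chi q_j\rangle|.\label{eq:newton}
\end{equation}

\textit{Step 3: the cutoff.} Rescale a fixed smooth, compactly supported probability density so that it is supported in $[-T/(16p),T/(16p)]$. Let $\chi$ be the convolution of $4p$ copies of it with the indicator of $(-\infty,T/2]$. Then $0\leqslant\chi\leqslant1$, $\chi=1$ near $0$, $\chi=0$ near $T$, and $|\chi^{(l)}|\leqslant(Cp)^l$ for $l\leqslant4p$. Lemma \ref{le:monic}, Cauchy's estimates, and the Leibniz rule give
\begin{equation*}
\max_\cT|(\chi q_j)^{(l)}|\leqslant(Cp)^l\,\frac{C^p}{(2j)!}\qquad(l\leqslant4p,\ j\leqslant m).
\end{equation*}
The function $\chi q_j$ agrees with an element of $\mathcal E$ near $0$ and vanishes near $T$. It therefore lies in the domain of every power of $L$. Since $\cL^l=(-w)^{-l}\prod_{h=0}^{l-1}(\partial_t+2rh)^2$, we get $\|L^l(\chi q_j)\|\leqslant(Cp)^{2l}C^p/(2j)!$ for $l\leqslant2p$. Hence
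\begin{equation*}
\|(1+L/p^2)^{2p}(\chi q_j)\|\leqslant C^p/(2j)!.
\end{equation*}
Write $\|f\|_{[l]}:=\|(1+L/p^2)^{-l}f\|$. We have shown that $|\langle f,\chi q_j\rangle|\leqslant C^p\|f\|_{[2p]}/(2j)!$. Also,
\begin{equation*}
(1+\lambda_k)\sum_{j=0}^m\frac{\lambda_k^j}{(2j)!}\leqslant p^2\left(1+\frac{\lambda_k}{p^2}\right)^{m+1}\sum_{j\geqslant0}\frac{p^{2j}}{(2j)!}\leqslant p^2\e^p\left(1+\frac{\lambda_k}{p^2}\right)^{p-1}.
\end{equation*}
We insert these bounds into \eqref{eq:newton}. The reflection $t\mapsto T-t$ replaces $w$ by another exponential, so the same argument, started from the endpoint $T$, bounds $\langle f,(1-\chi)\psi_k\rangle$. Adding the two estimates gives
\begin{equation}
|\langle f,\psi_k\rangle|\leqslant C^p(1+\lambda_k/p^2)^{p-1}\|f\|_{[2p]}.\label{eq:almost}
\end{equation}

\textit{Step 4: removing the fast modes.} By \eqref{eq:sl1}, $\sum_k(1+\lambda_k/p^2)^{-2}\leqslant Cp$. So \eqref{eq:almost} implies $\|f\|_{[p]}\leqslant C_1^p\|f\|_{[2p]}$ for some $C_1=C_1(r,T)\geqslant1$. Let $\Pi$ be the projection onto the modes with $\lambda_j\leqslant2C_1p^2$. Then
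\begin{equation*}
\|f\|_{[2p]}\leqslant\|\Pi f\|+(2C_1)^{-p}\|f\|_{[p]}.
\end{equation*}
Therefore $\|f\|_{[p]}\leqslant2C_1^p\|\Pi f\|$. The theorem follows with $C_0=2C_1$. \hfill$\square$

\subsection*{C. Proof of Theorem \ref{th:lower}}
\begin{lemma}\label{le:ck}
There is $k_0=k_0(r,T)$ such that $|c_k|\geqslant c|\beta|\lambda_k^{-3/2}$ for $k\geqslant k_0$.
\end{lemma}
\begin{proof}
By linearity, we may take $\beta=1$. In Case 2, $\lambda_kc_k=[\dot u_0\psi_k]_0^T+\langle\cL u_0,\psi_k\rangle$, and the last term tends to zero. By \eqref{eq:sl2},
\begin{equation*}
\liminf_k\lambda_k|c_k|\geqslant r\sqrt{2/\ell}\,(1-\e^{-3rT/2})>0.
\end{equation*}
In Case 1, let $g:=\cL u_0=-r^2\e^{3r(t-T)}$. Then $\lambda_k^2c_k=\lambda_k\langle g,\psi_k\rangle=-[g\dot\psi_k]_0^T+\langle\cL g,\psi_k\rangle$. By \eqref{eq:sl2},
\begin{equation*}
\liminf_k\lambda_k^{3/2}|c_k|\geqslant r^2\sqrt{2/\ell}\,(1-\e^{-5rT/2})>0.\qedhere
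\end{equation*}
\end{proof}

In particular, $u_i\not\equiv0$, so $Z_i$ is finite. Let $p:=Z_i+2$ and $\Lambda:=C_0p^2$. By \eqref{eq:sl1}, there is $k\geqslant k_0$ with $4\Lambda\leqslant\lambda_k\leqslant Cp^2$. The function $M_i$ is increasing by \eqref{eq:paths}. Lemma \ref{le:ck}, Theorem \ref{th:coef}, and \eqref{eq:bessel} therefore give
\begin{equation*}
c|\beta|p^{-3}M_i(4\Lambda)\leqslant|\langle u_i,\psi_k\rangle|\leqslant C^p|\beta|M_i(\Lambda),
\end{equation*}
and hence
\begin{equation}
\ln\frac{M_i(4\Lambda)}{M_i(\Lambda)}\leqslant Cp.\label{eq:doubling}
\end{equation}
When $\lambda$ goes from $\Lambda$ to $4\Lambda$, a factor $\lambda/(\lambda+\kappa)$ is multiplied by
\begin{equation}
1+\frac{3\kappa}{4\Lambda+\kappa}\geqslant1+\frac35\min\left\{1,\frac\kappa\Lambda\right\}\geqslant\exp\left(\frac25\min\left\{1,\frac\kappa\Lambda\right\}\right).\label{eq:factor}
\end{equation}
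Every term in \eqref{eq:paths} is positive and has at least $d_i$ such factors, each with $\kappa\geqslant\kappa_-$. Thus $d_i\min\{1,\kappa_-/(C_0p^2)\}\leqslant Cp$, which is \eqref{eq:lower}.

For the two-way chain, let $\mathbf K:=\operatorname{diag}(\kappa_i)$. The system \eqref{eq:system} has the tridiagonal matrix $\mathbf I-\mathbf A+\mathbf K/\lambda$, and its right-hand side is supported in the first row. By Cramer's rule, $M_n(\lambda)$ is a constant divided by the determinant of this matrix. Since $M_n(\lambda)\to1$ as $\lambda\to\infty$,
\begin{equation*}
M_n(\lambda)=\prod_{j=1}^n\frac{\lambda}{\lambda+\mu_j},
\end{equation*}
where the $\mu_j$ are the eigenvalues of $(\mathbf I-\mathbf A)^{-1}\mathbf K$. Both $\mathbf A$ and $\mathbf K$ are self-adjoint for the weights $(1,\dots,1,\frac12)$, and $\mathbf A$ has the eigenvalues $\cos\frac{(2j-1)\pi}{2n}$. With the $\mu_j$ in decreasing order, the min-max principle gives
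\begin{equation*}
\mu_j\geqslant\frac{\kappa_-}{1-\cos\frac{(2j-1)\pi}{2n}}\geqslant\frac{\kappa_-n^2}{5j^2}.
\end{equation*}
So at least $n\min\{1,\sqrt{\kappa_-/(5\Lambda)}\}-1$ of the $\mu_j$ are at least $\Lambda$. By \eqref{eq:doubling} and \eqref{eq:factor}, this number is at most $Cp$, which gives \eqref{eq:twoway}. \hfill$\square$

\subsection*{D. Proof of Theorem \ref{th:upper}}
By \eqref{eq:ode}, $(\cL+\kappa_j)u_j=\cL u_{j-1}$. Hence $\prod_{j\leqslant n}(\cL+\kappa_j)u_n=\cL^nu_0$. This is a nonzero multiple of $\e^{(2n+1)rt}$ and has no zeros. The equation $\ddot g=\kappa_jwg$ has a positive solution on $\cT$, for example the one with $g(0)=1$ and $\dot g(0)=0$. With it,
\begin{equation*}
(\cL+\kappa_j)f=-\frac1{wg}\,\frac{\dif}{\dif t}\left(g^2\frac{\dif}{\dif t}\frac fg\right).
\end{equation*}
By Rolle's theorem, each factor lowers the number of zeros in $\cT$ by at most two. So $u_n$ has at most $2n$ zeros in $\cT$, and in Case 1 two of them are the endpoints.

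Now take $n=1$ in Case 2, and assume $\beta>0$ by symmetry. We have $\ddot u_1=\ddot u_0+\kappa_1wu_1>0$ wherever $u_1\geqslant0$. Thus, if $u_1(t)\geqslant0$ and $\dot u_1(t)\geqslant0$, then $u_1>0$ on $(t,T]$. Since $\dot u_1(0)=\dot u_0(0)>0$ and $\langle u_1,1\rangle=0$, we must have $u_1(0)<0$, and $u_1$ has a first zero in $(0,T)$. There $\dot u_1\geqslant0$, so $u_1$ stays positive afterwards. \hfill$\square$

\subsection*{E. Proof of Theorem \ref{th:chain}}
In this part, constants may depend on all the data, but not on $n$.

\textit{Step 1: the coefficients $\kappa_j$.} Taking $g=u_j$ in \eqref{eq:foc} gives
\begin{equation*}
\kappa_j\|u_j\|^2=\int_0^T(\dot u_{j-1}-\dot u_j)\dot u_j\,\dif t\leqslant\frac12\int_0^T(\dot u_{j-1}^2-\dot u_j^2)\,\dif t.
\end{equation*}
Summing shows that $\sum_j\|u_j\|^2<\infty$. By \eqref{eq:series}, the $\kappa_j$ are bounded, and $N:=\sum_{j\leqslant n}\kappa_j=\bar N_n+O(1)$. It suffices to prove the theorem with $N$ in place of $\bar N_n$. Here $M_n(\lambda)=\prod_{j\leqslant n}\lambda/(\lambda+\kappa_j)$, which we regard as a rational function.

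\textit{Step 2: an integral along a ray.} Let $y:=\e^{r(T-t)}/r$. It ranges over $[y_0,y_1]$, where $y_0=1/r$ and $y_1=y_0+\ell$. Then $\cL=-\partial_y^2-y^{-1}\partial_y$. Put $U_n:=(r/\beta)u_n$, so that $U_0=1/y$ and $\cL U_0=-y^{-3}$. For $s$ in the sector $S:=\{s\ne0:|\arg s|\leqslant\pi/3\}$, let
\begin{equation*}
G(y,s):=\frac r\beta\sum_{k\geqslant1}\frac{\lambda_k}{\lambda_k+s^2}c_k\psi_k.
\end{equation*}
By \eqref{eq:sl1} and \eqref{eq:bessel}, $G$ is bounded and is analytic in $s$. As in Part A with $n=1$ and $\kappa_1=s^2$, it solves $(\cL+s^2)G=-y^{-3}$. At both endpoints, $G=0$ in Case 1 and $\partial_yG=-y^{-2}$ in Case 2.

Let $\Gamma$ be a positively oriented simple loop in $S$ around all the $\sqrt{\kappa_j}$. If $-\lambda\notin\{s^2:s\in S\}$ and $\lambda\neq0$, then
\begin{equation}
M_n(\lambda)=\frac1{\pi\ii}\oint_\Gamma M_n(-s^2)\frac{\lambda}{\lambda+s^2}\frac{\dif s}s.\label{eq:cauchy}
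\end{equation}
Indeed, substitute $\mu=s^2$. The function $M_n(-\mu)\lambda/(\mu(\lambda+\mu))$ is $O(\mu^{-2})$ at infinity, and its only pole outside the loop is $\mu=-\lambda$, with residue $-M_n(\lambda)$. Consequently,
\begin{equation}
U_n(y)=\frac1{\pi\ii}\oint_\Gamma M_n(-s^2)G(y,s)\frac{\dif s}s.\label{eq:loop}
\end{equation}

We use the following facts on the modified Bessel functions \cite[Ch.~10]{nist}. Both $\mathrm K_0(sy)$ and $\mathrm I_0(sy)$ are annihilated by $\cL+s^2$. The function $\mathrm K_0$ has a logarithmic singularity at $0$, and $\int_0^\infty\mathrm K_0(x)\dif x=\pi/2$. For each fixed $m\geqslant0$, as $x\to\infty$ in $|\arg x|\leqslant5\pi/12$,
\begin{equation}
\mathrm K_0^{(m)}(x)=(-1)^m\sqrt{\frac\pi{2x}}\,\e^{-x}(1+O(x^{-1})),\qquad\mathrm I_0^{(m)}(x)=\frac{\e^x}{\sqrt{2\pi x}}(1+O(x^{-1})).\label{eq:besselasy}
\end{equation}
Let $\int_{\mathcal R}$ be the sum of the integrals over the two outward rays $\arg\eta=\pm5\pi/12$. Rotating the rays shows that $1/y=\pi^{-1}\int_{\mathcal R}\mathrm K_0(\eta y)\dif\eta$. Therefore
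\begin{equation*}
Q(y,s):=\frac1\pi\int_{\mathcal R}\frac{\eta^2}{\eta^2-s^2}\mathrm K_0(\eta y)\,\dif\eta
\end{equation*}
also solves $(\cL+s^2)Q=-y^{-3}$. Since $|\eta^2-s^2|\geqslant c(|\eta|^2+|s|^2)$, the function $Q$ is bounded on $S$. For large $s$, it satisfies $Q=-s^{-2}y^{-3}+O(s^{-4})$ and $\partial_yQ=O(s^{-2})$.

The difference $h:=G-Q$ is a combination of $\mathrm K_0(sy)$ and $\mathrm I_0(sy)$. At both endpoints, $h=s^{-2}y^{-3}(1+O(s^{-2}))$ in Case 1, and $\partial_yh=-y^{-2}(1+O(s^{-2}))$ in Case 2. For large $s$, use the basis $\mathrm K_0(sy)/\mathrm K_0(sy_0)$, $\mathrm I_0(sy)/\mathrm I_0(sy_1)$. The two boundary equations are then diagonal up to exponentially small terms. By \eqref{eq:besselasy}, for each fixed $m$ and uniformly in $y$,
\begin{equation}
\partial_y^mh=\frac{s^{m-\nu}}{\sqrt y}\left[(-1)^mB_0\e^{-s(y-y_0)}(1+O(s^{-1}))+B_1\e^{-s(y_1-y)}(1+O(s^{-1}))\right].\label{eq:layers}
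\end{equation}
Here $(B_0,B_1)=(y_0^{-5/2},y_1^{-5/2})$ in Case 1 and $(B_0,B_1)=(y_0^{-3/2},-y_1^{-3/2})$ in Case 2.

Insert $G=Q+h$ into \eqref{eq:loop}. By \eqref{eq:cauchy} with $\lambda=-\eta^2$, the contribution of $Q$ is $\pi^{-1}\int_{\mathcal R}M_n(-\eta^2)\mathrm K_0(\eta y)\dif\eta$, and we rotate its rays to the angles $\pm\pi/3$. In the contribution of $h$, we open $\Gamma$ to the boundary of $S$. This is allowed because $h=O(s^{-1})$ at infinity, while near $0$ the function $h$ is bounded and $M_n(-s^2)=O(s^2)$. In each contribution, the integrals over the two outward rays are complex conjugates. With $\omega:=\e^{\ii\pi/3}$, we obtain
\begin{equation}
U_n=-\frac2\pi\operatorname{Im}F_n,\qquad F_n(y):=\int_0^\infty\tilde M(\rho)H(y,\omega\rho)\frac{\dif\rho}\rho,\label{eq:ray}
\end{equation}
where
\begin{equation*}
\tilde M(\rho):=M_n(-\omega^2\rho^2)=\prod_{j\leqslant n}\left(1+\frac{\omega\kappa_j}{\rho^2}\right)^{-1},\qquad H(y,s):=h(y,s)-\ii s\mathrm K_0(sy).
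\end{equation*}
Because $y_0>0$, the added term fits into the first error term of \eqref{eq:layers}, so $H$ satisfies \eqref{eq:layers} too. For bounded $s$, $H$ is bounded and solves $(\cL+s^2)H=0$ on $[y_0,y_1]$. Hence each of its $y$-derivatives is bounded for such $s$.

\textit{Step 3: Laplace's method.} Fix a large $\rho_0$ with $\rho_0^2\geqslant2\sup_j\kappa_j$. For $0\leqslant\varepsilon\leqslant1$, we have $|1+\omega\varepsilon|^2=1+\varepsilon+\varepsilon^2\geqslant\e^\varepsilon$. Thus, for $\rho\geqslant\rho_0$,
\begin{equation}
|\tilde M(\rho)|\leqslant\e^{-N/(2\rho^2)},\qquad\tilde M(\rho)=\exp\{-\omega N\rho^{-2}+O(N\rho^{-4})\}.\label{eq:Mbound}
\end{equation}
For $\rho\leqslant\rho_0$, the first factor of $\tilde M$ is $O(\rho^2)$, and every other factor has modulus at most a fixed number below $1$. So $|\tilde M(\rho)|\leqslant C\rho^2\e^{-cN}$ there. Hence, for $y_0<y<y_1$, and also at the endpoints if $m<\nu$,
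\begin{equation}
F_n^{(m)}(y)=y^{-1/2}\left[(-1)^mB_0J_m(y-y_0)+B_1J_m(y_1-y)\right]+O(\e^{-cN}).\label{eq:two}
\end{equation}
Each $J_m(\xi)$ here stands for an integral of the form
\begin{equation}
J_m(\xi)=\int_{\rho_0}^\infty\tilde M(\rho)(\omega\rho)^{m-\nu}\e^{-\omega\rho\xi}(1+O(\rho^{-1}))\frac{\dif\rho}\rho.\label{eq:J}
\end{equation}

For $0<\xi\leqslant\ell$, put
\begin{equation*}
R=R(\xi):=(2N/\xi)^{1/3},\qquad z=z(\xi):=\xi R=(2N\xi^2)^{1/3}.
\end{equation*}
Note that $z'=\frac23R$ and $R\geqslant z/\ell$. With $\rho=R\tau$, we have $N\rho^{-2}+\rho\xi=z\varphi(\tau)$, where $\varphi(\tau):=\tau+1/(2\tau^2)$. This function has its unique minimum at $\tau=1$, with $\varphi(1)=\frac32$ and $\varphi''(1)=3$.

By \eqref{eq:Mbound}, the integrand of \eqref{eq:J} in the variable $\tau$ is at most $CR^{m-\nu}\tau^{m-\nu-1}\e^{-z\varphi(\tau)/2}$ in modulus. For $|\tau-1|\leqslant\frac12$ and large $z$, it equals $(\omega R)^{m-\nu}\tau^{m-\nu-1}\e^{-\omega z\varphi(\tau)}(1+O(z^{-1}))$, since $R^{-1}$ and $NR^{-4}=z/(2R^2)$ are both $O(z^{-1})$. As $\operatorname{Re}\omega>0$, Laplace's method gives
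\begin{equation}
J_m(\xi)=(\omega R)^mE(\xi)(1+O(z^{-1})),\qquad E(\xi):=(\omega R)^{-\nu}\sqrt{\frac{2\pi}{3\omega z}}\;\e^{-3\omega z/2},\label{eq:laplace}
\end{equation}
as $z\to\infty$, uniformly in $n$ and $\xi\leqslant\ell$.

\textit{Step 4: counting the zeros.} Let $\Theta$ be a large constant, and let $R_*:=R(\ell/2)$. Write $\xi=y-y_0$. We divide the interval into two end zones, where $z(\xi)\leqslant\Theta$ or $z(\ell-\xi)\leqslant\Theta$, a middle zone $|\xi-\ell/2|\leqslant\Theta/R_*$, and the two main zones between them.

\textit{Main zones.} Consider the one with $\xi<\ell/2$, and let $m\in\{0,1\}$. We use \eqref{eq:laplace} to bound the ratio of the second term of \eqref{eq:two} to the first. For $\xi\geqslant\ell/4$, it is at most $C\e^{-c\Theta}$, because $z(\ell-\xi)-z(\xi)\geqslant c\Theta$. For $\xi\leqslant\ell/4$, it is at most a power of $N$ times $\e^{-cN^{1/3}}$. The remainder $O(\e^{-cN})$ is negligible, since $|E(\xi)|\geqslant\e^{-CN^{1/3}}$. So we can fix $\Theta$ such that, for all large $n$, throughout this zone,
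\begin{equation*}
F_n^{(m)}(y)=y^{-1/2}B_0(-\omega R)^mE(\xi)(1+\varepsilon_m),\qquad|\varepsilon_m|\leqslant\tfrac1{10}.
\end{equation*}
It follows that $F_n\ne0$ and
\begin{equation*}
\frac{\dif}{\dif y}\arg F_n=\operatorname{Im}\frac{F_n'}{F_n}\leqslant-R\left(\frac{\sqrt3}2-\frac29\right)<0,\qquad\arg F_n=-\frac{3\sqrt3}4z(\xi)+O(1),
\end{equation*}
for a continuous branch of the argument. The zeros of $U_n$ are the points where $\arg F_n\in\pi\mathbb Z$, and they are all simple. Across the zone, $z$ increases by $z(\ell/2)+O(1)$. So the zone contains $\frac{3\sqrt3}{4\pi}z(\ell/2)+O(1)$ sign changes. The same holds for the other main zone. Since $z(\ell/2)=(N\ell^2/2)^{1/3}$, formula \eqref{eq:law} follows once we bound the number of zeros in the remaining zones.

\textit{Middle zone.} Put $\xi=\ell/2+\zeta/R_*$ with $|\zeta|\leqslant\Theta$. Then $z(\ell/2\pm\zeta/R_*)=z(\ell/2)\pm\frac23\zeta+o(1)$. By \eqref{eq:two} and \eqref{eq:laplace}, $F_n/E(\ell/2)$ converges in $\mathcal C^3$, as a function of $\zeta$, to a positive multiple of $B_0\e^{-\omega\zeta}+B_1\e^{\omega\zeta}$.

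Suppose that the number of zeros tends to infinity along a subsequence. Along a further subsequence, $E(\ell/2)/|E(\ell/2)|\to\e^{\ii\vartheta}$. Then $U_n/|E(\ell/2)|$ converges in $\mathcal C^3$ to a nonzero multiple of
\begin{equation*}
\operatorname{Im}\left[\e^{\ii\vartheta}(B_0\e^{-\omega\zeta}+B_1\e^{\omega\zeta})\right].
\end{equation*}
The exponents $\pm\omega,\pm\bar\omega$ are distinct, so this is a nontrivial solution of $f''''+f''+f=0$. It has finitely many zeros in $[-\Theta,\Theta]$, each of order at most three. By Rolle's theorem, $U_n$ eventually has at most three zeros near each of them, and it has none elsewhere in the zone. This is a contradiction.

\textit{End zones.} We treat the end $y_0$; the other is the same. Put $\xi=\zeta N^{-1/2}$, so that the zone becomes a fixed interval $0\leqslant\zeta\leqslant\zeta_0$. The second term of \eqref{eq:two} is $O(\e^{-cN^{1/3}})$ here. In the first, substitute $\rho=N^{1/2}\tau$. By \eqref{eq:Mbound} and dominated convergence,
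\begin{equation}
N^{\nu/2}F_n\to y_0^{-1/2}B_0\Phi(\zeta),\qquad\Phi(\zeta):=\int_0^\infty(\omega\tau)^{-\nu}\e^{-\omega(\tau^{-2}+\tau\zeta)}\frac{\dif\tau}\tau.\label{eq:profile}
\end{equation}
The convergence holds in $\mathcal C^{\nu-1}[0,\zeta_0]$, and with all derivatives on compact subsets of $(0,\zeta_0]$. Moreover,
\begin{equation}
\Phi^{(\nu-1)}(0)=(-1)^{\nu-1}\omega^{-1}\int_0^\infty\e^{-\omega/\tau^2}\frac{\dif\tau}{\tau^2}=(-1)^{\nu-1}\frac{\sqrt\pi}2\omega^{-3/2}=(-1)^\nu\frac{\ii\sqrt\pi}2.\label{eq:phi0}
\end{equation}
Hence there is $\varepsilon>0$ such that $U_n^{(\nu-1)}$ has no zero in $0\leqslant\zeta\leqslant\varepsilon$ for large $n$. Since $U_n(y_0)=0$ when $\nu=2$, in both cases $U_n$ has no zero in $0<\zeta\leqslant\varepsilon$. The function $\operatorname{Im}\Phi$ is analytic on $(0,\infty)$ and is not identically zero by \eqref{eq:phi0}. It therefore has finitely many zeros in $[\varepsilon,\zeta_0]$, each of finite order. Rolle's theorem again bounds the number of zeros of $U_n$ there. This completes the proof of \eqref{eq:law}.

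\textit{Step 5: the amplitudes.} By \eqref{eq:Mbound} and \eqref{eq:J},
\begin{equation*}
|J_0(\xi)|\leqslant C\int_0^\infty\e^{-N/(2\rho^2)}\rho^{-\nu-1}\dif\rho\leqslant CN^{-\nu/2}\qquad\text{for all }\xi\in[0,\ell].
\end{equation*}
With \eqref{eq:two}, this gives the upper bound on $\max_\cT|u_n|$. The lower bound follows from \eqref{eq:profile}, since $\operatorname{Im}\Phi\not\equiv0$. In Case 2, \eqref{eq:ray}, \eqref{eq:profile}, and \eqref{eq:phi0} give $U_n(y_0)\sim y_0^{-2}/\sqrt{\pi N}$, which is \eqref{eq:terminal}. The bound on compact subintervals of $(0,T)$ follows from \eqref{eq:two} and \eqref{eq:laplace}. \hfill$\square$

\end{document}
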